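# Small Disjunctive Representations of Repairs: A Dichotomy for Two-Atom Equality Denial Constraints and Undecidability for Three Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subset repairs of a database under denial constraints are the minimal models of a unique smallest disjunctive database, called canonical. We ask for which fixed sets of constraints it always has polynomial size, when the only built-in predicates are $=$ and $\neq$. If every constraint has at most two relational atoms, the worst-case size on $n$ facts is either polynomial or $2^{\Omega(\sqrt n)}$. Four patterns in the conflict graph determine which case holds, and this criterion is decidable. In the polynomial case the canonical database can be computed in polynomial time. The exponent $\sqrt n$ is optimal. With three atoms, the question becomes undecidable, in fact $\Sigma^0_2$-complete, and the gap disappears: sizes such as $n^{\Theta(\log n)}$ and $n^{\Theta(\log^* n)}$ occur.

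## 1 Introduction

A database that violates its integrity constraints can be read as a set of possible worlds, its *repairs* [2]. Molinaro, Chomicki and Marcinkowski [16] proposed storing this set as a *disjunctive database* whose minimal models are the repairs. For denial constraints, they proved that one such database, the *canonical* one, is contained in all the others.

**Example 1.** Suppose that nobody may both take and teach courses:
$$\forall x,y,z\ \neg[\mathit{takes}(x,y)\wedge \mathit{teaches}(x,z)].$$
Let $t_1=\mathit{takes}(ann,db)$, $t_2=\mathit{takes}(ann,ai)$ and $t_3=\mathit{teaches}(ann,os)$. The repairs of $\{t_1,t_2,t_3\}$ are $\{t_1,t_2\}$ and $\{t_3\}$. The canonical disjunctive database is $\{t_1\vee t_3,\ t_2\vee t_3\}$.

The representation is useful only when it is small. By [16], its size is linear under one key, and can be exponential under two keys or one non-key functional dependency. These cases leave the general question open: *which sets of denial constraints guarantee polynomial size?*

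We study this question for denial constraints whose built-in predicates are $=$ and $\neq$. The answer depends on the number of relational atoms in a constraint.

- **Two atoms.** This class contains functional dependencies, conditional functional dependencies and exclusion constraints. The size is polynomial exactly when four explicit graph patterns are excluded, and otherwise it is $2^{\Omega(\sqrt n)}$. The criterion is decidable (Theorem 2). Some constraints have size $2^{\Theta(\sqrt n)}$, so the gap cannot be widened (Proposition 4).
- **Three atoms.** No decidable criterion exists (Corollary 1). Up to polynomial changes of scale, the size can be $2^{g(n)}$ for any nondecreasing $g(n)\le n$ computable in space $O(\log n)$ (Theorem 3).

Dichotomies over functional dependencies are known for counting repairs [14] and for finding a largest repair [13]. Constraint languages with polynomial-size decomposable circuits are characterized in [4]. In graph terms, our disjunctions are the minimal clique transversals of the complement of the conflict graph. Boros, Gurvich, Milanič and Uno [6] study these transversals and recognize the graphs in which all have size at most a fixed $k$.

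The closest results on counting are the following. A hereditary graph class has polynomially many maximal independent sets exactly when it excludes some induced matching [1,3]. Yolov [19] extended this to the minimal transversals of families of sets of bounded size. Repairs have unbounded size, so his theorem does not apply directly, but we use it in one step. To our knowledge, the size question has not previously been settled for either class of constraints above.

Section 2 fixes the notation. Sections 3 and 4 treat two and three atoms, respectively. Section 5 lists the cases that remain open.

## 2 Preliminaries

### 2.1 Databases and repairs

All attributes range over one countably infinite set of constants. A database is a finite set of facts over a fixed schema. An *equality denial constraint with $k$ atoms* is a sentence
$$\forall \bar X_1\dots\bar X_k\ \neg[p_1(\bar X_1)\wedge\dots\wedge p_k(\bar X_k)\wedge\varphi],$$
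where $\varphi$ is a conjunction of conditions $s=t$ and $s\ne t$ on variables and constants. Any Boolean combination of such conditions can be expressed by several constraints with the same atoms. Throughout, $F$ is a finite set of equality denial constraints.

A *repair* of $D$ is an inclusion-maximal consistent subset of $D$. A fact that is inconsistent on its own has no effect on the repairs, so we disregard such facts. A consistent set $S$ *blocks* a fact $t$ if $S\cup\{t\}$ is inconsistent. Every consistent subset of $D$ extends to a repair, and that repair avoids the facts blocked by the subset.

### 2.2 Disjunctive databases and transversals

A *transversal* of a family $\mathcal H$ of subsets of a finite set is a set meeting every member. Let $\tau(\mathcal H)$ be the number of minimal transversals. Their complements are the maximal sets containing no member. Each element $y$ of a minimal transversal $Y$ has a *witness*, that is, a member $H$ with $H\cap Y=\{y\}$.

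By blocker duality [9] and [16, Theorem 2], the disjunctions of the canonical database $\mathcal D_{min}(D,F)$ are the minimal transversals of the family of repairs. We write $\tau(D)$ for their number. The size $\|\mathcal D_{min}(D,F)\|$ counts occurrences of facts, so it lies between $\tau(D)$ and $|D|\,\tau(D)$. Put
$$s_F(n)=\max\{\|\mathcal D_{min}(D,F)\| : |D|\le n\}.$$
Constants in asymptotic bounds may depend on $F$.

A *matching minor of order $m$* of $\mathcal H$ consists of $m$ disjoint pairs and a set $X_0$ disjoint from them, with the following property. For every subset $V$ of the union of the pairs, $X_0\cup V$ contains a member of $\mathcal H$ if and only if $V$ contains one of the pairs.

**Lemma 1.**

(a) $\tau(\mathcal H_1\cup\mathcal H_2)\le\tau(\mathcal H_1)\,\tau(\mathcal H_2)$.

(b) The members of $\mathcal H$ avoiding a set $Y_0$ have at most $\tau(\mathcal H)$ minimal transversals.

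(c) Let $Y$ be a minimal transversal, $Y_0\subseteq Y$ and $Y\setminus Y_0\subseteq S$. Then $Y\setminus Y_0$ is a minimal transversal of the family of *traces* $\{H\cap S: H\in\mathcal H,\ H\cap Y_0=\emptyset\}$.

(d) If $\mathcal H$ has a matching minor of order $m$, then $\tau(\mathcal H)\ge2^m$.

**Proof.** (a) A minimal transversal of the union is a union of minimal transversals of the two families.

(b) Let $Y'$ be a minimal transversal of the subfamily. Then $Y'\cup Y_0$ contains a minimal transversal $Y$ of $\mathcal H$, and $Y\setminus Y_0=Y'$.

(c) The set meets all traces, and the witnesses of its elements avoid $Y_0$.

(d) Add one element of each pair to $X_0$, and extend to a maximal set containing no member. The $2^m$ resulting sets are distinct, since none contains a pair. ∎

We use the following partial converse of (d).

**Theorem 1 (Yolov [19, Theorem 1.5]).** Let $\mathcal H$ be a family of pairwise incomparable sets of size at most $r$, where $r\ge2$. If it has no matching minor of order $k+1$, then
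$$\tau(\mathcal H)\le\sum_{i=0}^{k(2r-3)2^{r-2}}\binom{|\mathcal H|}{i}\binom r2^{i}.$$

## 3 Constraints with two atoms

In this section every constraint has at most two atoms. Let $U$ be the infinite graph on all facts in which $u\sim v$ if $\{u,v\}$ is inconsistent. The repairs of $D$ are the maximal independent sets of the subgraph induced by $D$ [8]. We write $N(\cdot)$ for neighbourhoods. A set *dominates* $Z$ if it contains a neighbour of every fact of $Z$.

### 3.1 Four patterns

In a *pattern of order $m$*, each index takes $m$ values. The facts are distinct unless stated otherwise, and only edges among them are considered.

1. A **co-matching** has facts $u_i,v_i$, with $u_i\sim v_j$ if and only if $i\ne j$. Each of the sets $\{u_i\}_i$ and $\{v_i\}_i$ is a clique or is independent.
2. A **spider** has facts $r,z_i,x_i,y_i$, with $r\sim z_i$. The neighbours of $x_i$ are exactly $z_i$ and $y_i$. The only neighbours of $y_i$ are $x_i$ and possibly $r$.
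3. A **bridge** has two cliques $K=\{k_i\}_i$ and $K'=\{k'_i\}_i$ with no edge between them. It also has facts $b_i,z_i$, with $k_i\sim b_i\sim z_i\sim k'_i$ and $k_i\not\sim z_i$. Facts with different indices are nonadjacent, except within $K$, within $K'$, and possibly among the $z_i$.
4. A **grid** has $K$ and $K'$ as above, facts $z_{ij}$, and an independent set of facts $b_{ij},b'_{ij}$, among which repetitions are allowed. The neighbourhoods of $b_{ij}$, $b'_{ij}$ and $z_{ij}$ in $K\cup K'$ are $\{k_i\}$, $\{k'_j\}$ and $\emptyset$, respectively. The fact $z_{ij}$ is adjacent to $b_{ij}$ and $b'_{ij}$, to no $b_{i'j'}$ with $i'\ne i$, and to no $b'_{i'j'}$ with $j'\ne j$.

We say that $F$ *excludes* a pattern if, for some $m$, the graph $U$ does not contain it with order $m$. The exponential examples of [16] contain co-matchings (one non-key dependency) and spiders (two keys).

**Proposition 1.** If $F$ fails to exclude one of the first three patterns, then $s_F(n)=2^{\Omega(n)}$. If it fails to exclude grids, then $s_F(n)=2^{\Omega(\sqrt n)}$.

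**Proof.** Take a pattern with indices $0,\dots,m$. It has $O(m)$ facts, or $O(m^2)$ for a grid. By Lemma 1(d), it suffices to find a subdatabase whose repairs have a matching minor of order $m$. Below, $i,j\ge1$.

*Co-matching.* The repairs avoiding $u_0$ and $v_0$ are exactly the pairs $\{u_i,v_i\}$.

*Spider.* Drop the facts with index $0$. Take $X_0=\{x_i\}_i$ and the pairs $\{z_i,y_i\}$. The set $\{z_i,y_i\}\cup\{x_j:j\ne i\}$ is a repair. Conversely, a repair avoiding $r$ contains some $z_i$ or $y_i$. If it contains $y_i$, it omits $x_i$, so it contains $z_i$ or a neighbour $z_j$ of $z_i$. If it contains $z_j$, it omits $x_j$, so it contains $y_j$.

*Bridge and grid.* Keep $K$ and $K'$. Of the other facts, keep those with positive indices, and in the grid only those with $i\ne j$. Let $X_0$ consist of the retained $b$- and $b'$-facts, and take the pairs $\{k_i,k'_i\}$. A repair inside the union of $X_0$ and the pairs must block $k_0$ and $k'_0$. It therefore contains some $k_i$, some $k'_j$, and the facts of $X_0$ adjacent to neither. If $i\ne j$, this set fails to block $z_i$ in the bridge, or $z_{ij}$ in the grid. If $i=j$, it blocks every retained $z$-fact and is a repair. ∎

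### 3.2 Conflict graphs without the patterns

Let $\alpha$ be the largest arity and $C_0$ the set of constants in $F$. The letter $C$ denotes a finite set of constants containing $C_0$. Permutations of the constants that fix $C$ pointwise are automorphisms of $U$.

The *$C$-type* of a fact, or of a tuple of facts, is its orbit under these permutations. For tuples of a given length, the number of types is bounded in terms of $|C|$. Two tuples are *$C$-disjoint* if all the constants they share lie in $C$. The sunflower lemma [10] and the pigeonhole principle give:

> **(S)** For every $L$, any sufficiently long sequence of tuples of a given length has $L$ members that, for some $C$, have the same $C$-type and are pairwise $C$-disjoint.

Two $C$-types of facts, possibly equal, are *linked* if they contain adjacent $C$-disjoint facts. In that case all $C$-disjoint pairs of facts of these types are adjacent. A type is *fixed* if it consists of one fact whose constants all lie in $C$. A *clique type* is a type that is fixed or linked to itself. All other types are *free*. We apply these words to facts through their types.

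**In Sections 3.2 and 3.3, $F$ excludes all four patterns.**

**Lemma 2.** For every $C$, distinct linked facts are adjacent. In particular, clique types are cliques.

**Proof.** Suppose $u$ and $v$ are distinct, linked and nonadjacent. Then they share a constant outside $C$. Pairwise $C$-disjoint tuples of the same type as $(u,v)$ form arbitrarily large co-matchings. ∎

The next lemma is a Helly property for domination. Properties of this kind are derived from excluded co-matchings and semi-ladders in [11]. In our setting there is a short proof.

**Lemma 3.** For every $r$ there is an $h$ such that every finite set $B$ of facts has a subset $B_0$ of size at most $h$ with the following property. Any set of at most $r$ facts outside $B$ that dominates $B_0$ also dominates $B$. We call $B_0$ a *core* of $B$.

**Proof.** Take a minimal subset $B_0$ with this property. If it is large, (S) gives $r\alpha+2$ of its facts that have one $C$-type and are pairwise $C$-disjoint. Let $b$ be one of them. Suppose a set $S$ of at most $r$ facts outside $B$ dominates the others. One of the others is $C$-disjoint from $S$, so some fact of $S$ is linked to $b$. By Lemma 2, $S$ dominates $b$. Hence $b$ can be removed from $B_0$, a contradiction. ∎

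**Lemma 4.** Fix $C$. Let $z\sim x\sim y$ be an induced path, where $x$ and $y$ are free and $x$ is linked to neither $z$ nor $y$. Then every type linked to $z$ is linked to $x$. Moreover, $z$ is free.

**Proof.** The fact $z$ is not fixed, because it is adjacent but not linked to $x$. By Lemma 2, it is not linked to $y$. Suppose a type $\rho$ is linked to $z$ but not to $x$. Take pairwise $C$-disjoint tuples of the same type as $(z,x,y)$, and a fact $r$ of type $\rho$ that is $C$-disjoint from them. These form arbitrarily large spiders, a contradiction. Taking $\rho$ to be the type of $z$ shows that $z$ is not linked to itself. ∎

The following lemma makes an induction on the number of constants possible. Its renaming step is the usual argument for least supports in nominal sets [5].

**Lemma 5.** Let $\mathcal T$ be a set of pairwise unlinked free $C$-types, and let $U[\mathcal T]$ be the subgraph induced by their facts. For each connected component $M$ of $U[\mathcal T]$, some constant outside $C$ occurs in every fact of $M$.

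**Proof.** Suppose not. Then each $c\notin C$ is missing from some fact of $M$. For all but finitely many $c'$, the transposition of $c$ and $c'$ fixes that fact and $C$, so it maps $M$ onto $M$. Thus we can rename any finitely many constants outside $C$ to fresh ones, one at a time, while preserving $M$.

Fix $u_0\in M$, and let $M'$ consist of the facts of $M$ that are $C$-disjoint from $u_0$. Renaming the constants of $u_0$ outside $C$ moves any path of $M$ into $M'$, and fixes its vertices that are already in $M'$. Hence $M'$ is nonempty and connected. Renaming also shows that every fact of $M$ has a $C$-disjoint, hence nonadjacent, fact in $M'$. The fact $u_0$ is not in $M'$ and has no neighbour there.

Let $u_0,\dots,u_s$ be a shortest path in $M$ to a fact with a neighbour in $M'$. Then $s\ge1$, and the path avoids $M'$. As $M'$ is connected, it has an edge $u_{s+1}u_{s+2}$ with $u_s\sim u_{s+1}$ and $u_s\not\sim u_{s+2}$. The path $u_0,\dots,u_{s+2}$ is induced.

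Now add the constants of $u_0$ to $C$, and consider types over the enlarged set. The fact $u_0$ is fixed, so it is linked to $u_1$. The facts $u_{s+1}$ and $u_{s+2}$ contain none of the added constants. They are therefore still free and linked to no fact of $M$.

Let $i\ge1$ be the largest index such that $u_i$ has a clique type or is linked to $u_{i-1}$. Then $i\le s$, and Lemma 4 applies to $u_i,u_{i+1},u_{i+2}$. So $u_i$ is free, and it must be linked to $u_{i-1}$. By Lemma 4 again, $u_{i-1}$ is linked to $u_{i+1}$. Lemma 2 makes these two facts adjacent, although the path is induced. ∎

Bridges and grids are used only in the next lemma.

**Lemma 6.** Fix $r$. Let $K_1,\dots,K_r,B,Z$ be disjoint sets with $n$ facts in total, where the $K_a$ are cliques and $B$ is independent. Call $e\in K_1\times\dots\times K_r$ *admissible* if $e$ is independent and $e\cup(B\setminus N(e))$ dominates $Z$. The admissible tuples, viewed as sets, have $(n+2)^{O(1)}$ minimal transversals.

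**Proof.** The case $r\le1$ is immediate. For $r\ge2$, by Theorem 1, it suffices to bound the order of a matching minor in terms of $F$ and $r$. Suppose this order can be arbitrarily large.

For the $i$th pair, choose an admissible tuple $e_i=(k^i_1,\dots,k^i_r)$ inside the union of that pair and $X_0$. A *mixture* is a tuple $(k_1^{i_1},\dots,k_r^{i_r})$ with $i_1<\dots<i_r$. It contains none of the pairs, so it is not admissible.

By (S), we may assume that the $e_i$ have one $C$-type and are pairwise $C$-disjoint. Each $e_i$ is independent, so Lemma 2 gives $k_a^i\not\sim k_{a'}^j$ whenever $a\ne a'$.

Delete from $B\cup Z$ each fact that, for some $a$, is adjacent to $k_a^i$ for all $i$. This does not affect the admissibility of the $e_i$ or of the mixtures. By Lemma 2, a remaining fact can have a neighbour in $e_i$ only if they share a constant outside $C$. Hence:

> $(*)$ Each fact of $B\cup Z$ has neighbours in at most $\alpha$ of the $e_i$.

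For each mixture $u$, choose $z\in Z$ with no neighbour in $u$ such that $u$ dominates $N(z)\cap B$. Choose also a minimal subset of $u$ dominating $N(z)\cap B$. This subset is nonempty, since otherwise $(*)$ would contradict the admissibility of some $e_i$. By Ramsey's theorem, we may assume that it always occupies the same set $A$ of coordinates.

*Case $A=\{a\}$.* Let $i_a=i$ range over a long interval, with the other indices fixed. Write $z_i$ for the chosen fact, and pick $b_i\in N(z_i)\cap B$. All neighbours of $z_i$ in $B$ are adjacent to $k_a^i$. Since $e_i$ is admissible, $z_i\sim k^i_{a'}$ for some $a'\ne a$. We may assume that $a'$ is the same for all $i$.

Select $m$ of the indices at random. By $(*)$, with probability tending to $1$, no selected $z_i$ or $b_i$ has a neighbour in $e_j$ for a selected $j\ne i$. Then $b_i\not\sim k_a^j$, and hence $b_i\not\sim z_j$. We obtain a bridge of order $m$.

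*Case $|A|\ge2$.* Take $a<a'$ in $A$. Let $i_a=i$ and $i_{a'}=j$ range over two long disjoint intervals, with the other indices fixed. Write $k_i=k_a^i$ and $k'_j=k_{a'}^j$, and let $z_{ij}$ be the chosen fact. The minimal subset is $S_0\cup\{k_i,k'_j\}$ for a fixed $S_0$. By minimality, $z_{ij}$ has neighbours $b_{ij},b'_{ij}\in B$ whose only neighbours in this subset are $k_i$ and $k'_j$, respectively.

Select $m$ indices at random from each interval. By $(*)$, we can arrange that $z_{ij},b_{ij},b'_{ij}$ have no neighbour in $e_l$ for any selected $l\notin\{i,j\}$. If $i'\ne i$, then $b_{i'j'}$ has no neighbour in $S_0\cup\{k_i,k'_j\}$, so it is not adjacent to $z_{ij}$. The same holds for $b'_{i'j'}$ if $j'\ne j$. We obtain a grid of order $m$.

Since $m$ is arbitrary, this contradicts the assumption on $F$. ∎

### 3.3 The polynomial bound

**Proposition 2.** If $F$ excludes all four patterns, then $s_F$ is polynomially bounded.

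**Proof.** We prove the following by induction on $d$. If each of the $n$ facts of $D$ has at most $d$ constants outside $C$, then $\tau(D)\le(n+2)^{O(1)}$. Here and below, constants depend only on $F$, $d$ and $|C|$. The proposition is the case $C=C_0$, $d=\alpha$. For $d=0$ the size of $D$ is bounded, so let $d\ge1$.

**Step 1: splitting the repairs.** Fix a set $\mathcal A$ of $C$-types in which no two distinct types are linked. Define:

- $K_1,\dots,K_r$: the intersections of $D$ with the clique types in $\mathcal A$;
- $\mathcal N$: the types outside $\mathcal A$ that are linked to a type in $\mathcal A$;
- $\mathcal R$: the types outside $\mathcal A\cup\mathcal N$;
- $\mathcal T$: the free types in $\mathcal A$, together with the free types in $\mathcal R$ linked to no type in $\mathcal R$;
- $\mathcal Z=\mathcal R\setminus\mathcal T$, and $Z$: the facts of $D$ with types in $\mathcal Z$.

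No type in $\mathcal T$ is linked to a type in $\mathcal A\cup\mathcal R$. By a *component* we mean a component of $U[\mathcal T]$ that meets $D$.

Each $v\in K_1\cup\dots\cup K_r\cup Z$ is adjacent to all or none of a component $M$. Otherwise there is an induced path $v\sim x\sim y$ with $x,y\in M$. Lemma 4 makes $v$ free, so $v\in Z$ and $v$ is linked to a type in $\mathcal R$. Lemma 4 then links this type to $x$, which is impossible.

A tuple $e\in K_1\times\dots\times K_r$ *kills* the components that it dominates and *spares* the others. Let $B$ contain one fact of $D$ from each component, and define admissible tuples as in Lemma 6. A *requirement* is a type in $\mathcal N$ that is linked to no clique type in $\mathcal A$. A set *meets* a requirement if it contains a fact linked to it.

Let $\mathcal I_{\mathcal A}$ be the family of sets
$$I=e\ \cup\bigcup_{M\text{ spared by }e}I_M,$$
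where $e$ is admissible, $I_M$ is a repair of $D\cap M$, and $I$ meets every requirement.

Every such $I$ is a repair of $D$. It is independent, and it blocks the other facts of the cliques $K_a$ and of the components. It dominates $Z$ by admissibility, and it dominates the facts with types in $\mathcal N$ by Lemma 2.

Conversely, the distinct types occurring in a repair are pairwise unlinked by Lemma 2. The repair belongs to $\mathcal I_{\mathcal A}$ when $\mathcal A$ is this set of types. There are boundedly many sets $\mathcal A$. By Lemma 1(a), it suffices to count, for one $\mathcal A$, the maximal sets $X\subseteq D$ containing no member of $\mathcal I_{\mathcal A}$.

**Step 2: single components.** For a set $J$ of requirements, let $\mathcal I_{M,J}$ consist of the repairs of $D\cap M$ that meet every requirement in $J$. We claim that
$$\tau(\mathcal I_{M,J})\le(n+2)^{O(1)}.\tag{1}$$
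For each $\nu\in J$, add to $D\cap M$ a fact of type $\nu$ that is $C$-disjoint from $D\cap M$. The repairs avoiding the added facts are exactly the members of $\mathcal I_{M,J}$. Add to $C$ the constants of these facts and the common constant of $M$ given by Lemma 5. Every fact now has at most $d-1$ constants outside the enlarged set. The induction hypothesis and Lemma 1(b) give (1).

The *state* of $M$ is
$$\sigma(M)=\{J: X\text{ contains a member of }\mathcal I_{M,J}\}.$$
Whether $X$ contains a member of $\mathcal I_{\mathcal A}$ depends only on the states and on $X\cap\bigcup_aK_a$. We also claim that
$$\text{if }\sigma(M)\ne\emptyset\text{ and }X\cap M\text{ meets }\nu,\text{ then }\{\nu\}\in\sigma(M).\tag{2}$$
Let $I\subseteq X$ be a repair of $D\cap M$, and let $z\in X\cap M$ be linked to $\nu$. We may assume that $I$ does not meet $\nu$. If $x\in I$ is adjacent to $z$, then Lemma 4 shows that every other neighbour of $x$ in $M$ is adjacent to $z$. Hence $(I\setminus N(z))\cup\{z\}$ is a repair of $D\cap M$. This proves (2).

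**Step 3: special components.** Let $m$ be the number of requirements. We apply Lemma 3 to sets of components through their representatives in $B$.

Let $\mathcal E$ be a core of the set of components with empty state. For each requirement $\nu$, let $\mathcal S_\nu=\{M:\{\nu\}\in\sigma(M)\}$. Remove a core from $\mathcal S_\nu$, then a core from what remains, and so on, $m$ times. Let $\mathcal S^0_\nu$ be the union of these cores. Then:

- a tuple that kills all of $\mathcal E$ kills every component with empty state;
- a tuple that spares a member of $\mathcal S_\nu\setminus\mathcal S_\nu^0$ spares at least $m$ members of $\mathcal S^0_\nu$.

Call the boundedly many components in $\mathcal E\cup\bigcup_\nu\mathcal S_\nu^0$ *special*. A requirement $\nu$ is *scarce* for $e$ if $e$ spares fewer than $m$ members of $\mathcal S^0_\nu$. The tuple $e$ is *viable* if it kills all of $\mathcal E$ and its scarce requirements can be assigned to spared special components so that each such $M$ receives a set in $\sigma(M)$.

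For admissible $e\subseteq X$, we have
$$X\text{ contains a member of }\mathcal I_{\mathcal A}\text{ built on }e\iff e\text{ is viable}.\tag{3}$$
For the forward direction, all spared components have nonempty states. By the second property above, a scarce requirement can be met only in a special component.

For the converse, start with the assignment of the scarce requirements. Assign each other requirement $\nu$, in turn, to a spared member of $\mathcal S^0_\nu$ that has not yet received a requirement. One exists, because fewer than $m$ requirements have been assigned. All spared components have nonempty states, so we can choose the sets $I_M$ inside $X$.

**Step 4: counting.** There are polynomially many choices for $\mathcal E$, the sets $\mathcal S_\nu^0$, and the states of the special components. Fix these data. They determine scarcity and viability. By maximality, $X$ contains all facts outside the components and the $K_a$. Three parts of $X$ remain.

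*Nonspecial components.* Say that $\nu$ is *barred* at a nonspecial $M$ if $\nu$ is scarce for some tuple that kills all of $\mathcal E$ and spares $M$. In that case $\sigma(M)\ne\emptyset$ and $M\notin\mathcal S_\nu$. By (2), $X\cap M$ does not meet $\nu$.

Form $X'$ by adding to $X$, in each nonspecial $M$, all facts of $D\cap M$ linked to no requirement barred at $M$. Suppose $X'$ contains a member of $\mathcal I_{\mathcal A}$ built on $e$. Then $e\subseteq X$, and $e$ kills all of $\mathcal E$. Its scarce requirements are barred at all spared nonspecial components, so they are met in special ones. Hence $e$ is viable, and (3) contradicts the choice of $X$. By maximality $X=X'$, so the fixed data determine this part of $X$.

*Special components.* Enlarging $X\cap M$ must change its state. Thus $X\cap M$ is a maximal subset of $D\cap M$ containing no member of $\bigcup_{J\notin\sigma(M)}\mathcal I_{M,J}$. By (1) and Lemma 1(a), there are polynomially many possibilities.

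*The cliques.* By (3), $X\cap\bigcup_aK_a$ is a maximal set containing no admissible viable tuple. Classify the facts of each $K_a$ by the special components to which they are adjacent. There are boundedly many classes, and viability depends only on the classes of the coordinates. The admissible viable tuples therefore form a bounded union of families, each consisting of the admissible tuples that avoid some set. Lemmas 1(a), 1(b) and 6 give polynomially many possibilities. ∎

### 3.4 The dichotomy

We now drop the assumption that the patterns are excluded. The next proof uses the stretching argument of Ramsey [17].

**Proposition 3.** For each of the four patterns, it is decidable whether $F$ excludes it.

**Proof.** Write an occurrence of the pattern as an array of tuples $w_{ij}$, each with at most five facts. Facts with fewer than two indices are repeated across the array. For co-matchings, consider separately the four choices of cliques and independent sets. Every condition on the array then concerns at most two cells and depends only on the equalities among their indices.

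Colour each set $i_1<\dots<i_4$ by the $C_0$-type of the concatenation of the sixteen tuples $w_{i_pi_q}$. The number of colours is computable. Ramsey's theorem gives a computable $m_0$ such that an occurrence of order $m_0$ has a homogeneous set of nine indices. On the first six of them, the joint $C_0$-type of two cells depends only on the order relations among their indices.

Use these joint types to prescribe relation names, equalities between argument positions, and equalities with $C_0$ in an array of any order. The prescriptions are consistent, since an instance of transitivity involves three cells and hence at most six indices. Give distinct fresh constants to the equality classes not tied to $C_0$. The result is an occurrence of the pattern.

Thus the pattern occurs in all orders if and only if it occurs in order $m_0$. The latter is a finite check up to renaming constants. ∎

**Theorem 2.** Let $F$ be a finite set of equality denial constraints with at most two atoms each.

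1. If $F$ excludes co-matchings, spiders, bridges and grids, then $s_F(n)=n^{O(1)}$, and $\mathcal D_{min}(D,F)$ can be computed from $D$ in polynomial time.
2. Otherwise, $s_F(n)=2^{\Omega(\sqrt n)}$.

Given $F$, it is decidable which case holds.

**Proof.** By Propositions 1–3, only the running time remains to be proved.

First, we can test in polynomial time whether $X\subseteq D$ contains a repair. For each $\mathcal A$, compute the states of the components recursively, as in the proof of (1). Then try all admissible $e\subseteq X$ and all assignments of the requirements to spared components. Whether two facts lie in one component depends only on their joint type, so it can be read from a finite table. The recursion has depth at most $\alpha$, and each call makes $O(n)$ further calls. Applying the test to complements, we can shrink any transversal to a minimal one in polynomial time.

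By [16, Algorithm 1 and Corollary 1], every minimal transversal of the repairs can be derived from the closed neighbourhoods in $D$ by the rule
$$\text{from }Y\ni u\text{ and }Y'\ni v\text{ with }u\sim v,\text{ derive }(Y\setminus\{u\})\cup(Y'\setminus\{v\}).$$
Closed neighbourhoods are transversals. The rule preserves transversals, because every repair omits $u$ or $v$.

Maintain a list of minimal transversals, initially empty. Look for a closed neighbourhood, or a result of the rule on two listed sets, that contains no listed set. If there is one, shrink it to a minimal transversal and add that to the list. This stops after at most $\tau(D)$ additions. By induction on derivations, every derivable set then contains a listed set. Hence the list is complete. ∎

**Proposition 4.** Some set $F$ of two-atom equality denial constraints has $s_F(n)=2^{\Theta(\sqrt n)}$.

**Proof.** Use unary relations $K,K',B,B'$ and a binary relation $Z$. Each of $K$, $K'$ and $Z$ may hold at most one fact. The other conflicts are
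$$K(x)\sim B(x)\sim Z(x,y)\sim B'(y)\sim K'(y).$$
These facts form grids of every order, so Proposition 1 gives the lower bound.

A repair omits at most four $B$- or $B'$-facts. Considering a witness shows that a minimal transversal contains at most five. Fix this set $Y_0$, for which there are $n^{O(1)}$ choices. By Lemma 1(c), it remains to consider the traces on $K\cup K'\cup Z$ of the repairs avoiding $Y_0$.

Split the traces into boundedly many groups, according to the relation names of their members and the neighbours of each member in $Y_0$. Each group lies in a product of sets. A tuple $e$ of that product is a trace if and only if the $B$- and $B'$-facts outside $N(e)$ dominate those of the cliques $K,K',Z$ that $e$ misses.

For $K$ and $K'$, this condition depends only on the $Z$-fact of $e$, if there is one. If $e$ misses $Z$, each $Z$-fact rules out a set of tuples that is empty, is everything, consists of the tuples with a given member, or is a single pair. So every group is a product, or a product of two sets with at most $n$ pairs removed.

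A product has at most three minimal transversals. In the remaining case, the minimal transversals correspond to the maximal bicliques of the bipartite graph of removed pairs. Since this graph has at most $n$ edges, its vertices can be ordered so that each has at most $\sqrt{2n}$ later neighbours. A maximal biclique with two nonempty sides is determined by its first vertex and the side opposite that vertex. There are therefore at most $2+n2^{\sqrt{2n}}$ maximal bicliques. Lemma 1(a) completes the proof. ∎

## 4 Constraints with three atoms

A third atom allows one fact to switch on conflicts between other facts. We use this to build constraints under which, apart from a polynomial factor, each doubling of the size requires a computation of a given machine to be stored in the database. The encoding follows the tradition of simulating computations by functional and inclusion dependencies [7,15]. Denial constraints cannot demand that a fact be present, so here that demand has to come from the number of transversals.

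### 4.1 The constraints

**Machines.** A nondeterministic *counter machine* has counters $1,\dots,s$ and finitely many states and transitions. A transition leaves one state and enters another, or the same one. It increments a counter, decrements a positive counter, or checks that a counter is zero.

Runs start in the initial state with all counters zero. A *computation* is a run ending in the final state, which no transition leaves. Its *output* is the value of counter 1. We assume that no run repeats a configuration. This is ensured by incrementing an extra counter after every transition.

A *step* is a tuple of constants $w=(\delta,x_1,\dots,x_s,y)$ satisfying the condition in the table below. Here $\delta$ names a transition or is the symbol *halt*, which is regarded as leaving and entering the final state. Together with a constant $c$, a step makes two *assertions* $\kappa\mapsto v$, where the *key* $\kappa$ is a pair of constants.

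| $\delta$ | condition | assertions |
|---|---|---|
| increment $i$ | $y\ne0$ | $(\mathit{succ},x_i)\mapsto y$ and $(\mathit{pred},y)\mapsto x_i$ |
| decrement $i$ | $x_i\ne0$ | $(\mathit{pred},x_i)\mapsto y$, twice |
| check $i$ | $x_i=0$ | $(\mathit{nil},0)\mapsto0$, twice |
| halt | none | $(\mathit{own},x_1)\mapsto c$, twice |

A step is *initial* if $\delta$ leaves the initial state and all $x_i$ are $0$. A step $w'$ *follows* $w$ if it leaves the state that $w$ enters and has the same counter fields as $w$, except that $y$ replaces $x_i$ when $w$ increments or decrements counter $i$.

**Facts.** We use the following facts. The argument $c$ is called the *owner*.

- $P(c)$ and $Q(c)$.
- *Entries* $E(\kappa,v)$ and *guards* $G(\kappa)$.
- *Markers* $M(c,w)$.
- *Tasks* $T_j(c,w)$ of *phase* $j\in\{1,2,3,4\}$, and tasks $T_5(c,\kappa,v)$ of phase 5, called *queries*.
- *Certificates* $Z_j$ of phase $j\in\{0,\dots,4\}$. Each has a *support* of two facts:

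| certificate | support |
|---|---|
| $Z_0(c,w)$ | $T_1(c,w)$ and $T_2(c,w)$ |
| $Z_1(c,w)$ | $T_2(c,w)$ and the query of $c$ for the first assertion of $w$ |
| $Z_2(c,w)$ | $T_3(c,w)$ and the query of $c$ for the second assertion of $w$ |
| $Z_3(c,w,w')$, where $w'$ follows $w$ | $T_4(c,w)$ and $T_1(c,w')$ |
| $Z_4(c,w,w')$, where $w'$ is initial | $M(c,w)$ and $T_1(c,w')$ |

One-atom constraints forbid facts that do not have these forms. Guards and certificates are called *tests*.

The *partner* of a query $T_5(c,\kappa,v)$ is $E(\kappa,v)$. For $1\le j\le4$, the partner of $T_j(c,w)$ and of $Z_j(c,w,\dots)$ is $M(c,w)$. A certificate of phase 0 has no partner.

**Conflicts.** The constraints $F$ forbid the following sets of distinct facts.

- **C1.** Two $P$-facts, two $Q$-facts, or two tests.
- **C2.** A guard and an entry with the same key.
- **C3.** A certificate together with its support.
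- **C4.** $Q(c)$ and a certificate of $c$.
- **C5.** $P(c)$ and two tasks of $c$.
- **C6.** $P(c)$, a task or certificate of $c$, and its partner.
- **C7.** $P(c)$, a task of $c$, and a certificate of $c$ of a different phase.

These are equality denial constraints with at most three atoms, and they can be computed from the machine.

### 4.2 Size of the canonical database

**Lemma 7.** Suppose the machine has $k\ge1$ computations with distinct outputs, each of length at most $L$. Then some database $D$ with $O(k(L+1))$ facts has $\tau(D)\ge2^k$.

**Proof.** Represent the natural numbers by distinct constants, using $0$ for zero. Write each computation as a sequence of steps ending with a halting step, and give the $i$th computation its own owner $c_i$.

For each step $w$ of that computation, include $T_1(c_i,w),\dots,T_4(c_i,w)$, its marker, its queries, and their entries and guards. Include also its five certificates. In $Z_3$, take $w'$ to be the next step, or $w$ itself if $w$ is halting. In $Z_4$, take $w'$ to be the first step. Finally, include $P(c_i)$ and $Q(c_i)$ for $0\le i\le k$, where $c_0$ is a new owner. All supports are present. Since the outputs are distinct, no two entries have the same key.

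Let $X_0$ consist of the tasks, markers and entries. We show that $X_0$ and the pairs $\{P(c_i),Q(c_i)\}$, $i\ge1$, form a matching minor.

Take the $i$th pair together with all of $X_0$ except the tasks of $c_i$. This set is consistent. It blocks all other $P$- and $Q$-facts, and it blocks all tests by C2–C4. It therefore extends to a repair inside the union of $X_0$ and the pair.

Conversely, let $R$ be a repair inside the union of $X_0$ and all the pairs. To block $P(c_0)$ and $Q(c_0)$, it must contain some $P(c_i)$ and some $Q(c_l)$. Suppose $i\ne l$. By C5, it contains at most one task of $c_i$.

- If it contains none, the phase 0 certificates of $c_i$ are unblocked.
- If it contains $T_j(c_i,w)$ with $j\le4$, it omits $M(c_i,w)$. Then $Z_j(c_i,w,\dots)$ is unblocked, since its support includes a task of another phase.
- If it contains a query, it omits the corresponding entry, whose guard is then unblocked.

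Each case contradicts the maximality of $R$. Hence $i=l$, and Lemma 1(d) applies. ∎

Let $k(n)$ be the number of distinct outputs of computations of length at most $n$. Now let $D$ be an arbitrary database with $n$ facts.

For a task $t\in D$ of owner $c$, let $R_t$ consist of $P(c)$, $t$, all tasks of other owners in $D$, and all markers and entries of $D$ except the partner of $t$. This set is consistent. Call $c$ *critical* if:

1. every certificate in $D$ has its support in $D$, and every guard in $D$ has an entry with its key in $D$;
2. $c$ owns a certificate in $D$;
3. for every task $t\in D$ of $c$, some test in $D$ is not blocked by $R_t$.

**Lemma 8.** There are at most $k(n)$ critical owners.

**Proof.** Define a partial function $\mu$ by $\mu(\kappa)=v$ if $E(\kappa,v)$ is the only entry of $D$ with key $\kappa$. Let $c$ be critical, and let $t\in D$ be a task of $c$. By C3, $R_t$ blocks all certificates of other owners.

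If $t=T_5(c,\kappa,v)$, then $R_t$ blocks all certificates of $c$ by C7. So some guard is unblocked. It has an entry, and $R_t$ contains every entry except $E(\kappa,v)$. Hence $\mu(\kappa)=v$.

If $t=T_j(c,w)$ with $j\le4$, we claim that $D$ contains $M(c,w)$ and a certificate $Z_j(c,w,\dots)$. We use downward induction on $j$. The set $R_t$ blocks all guards, and all certificates of $c$ of other phases. So the unblocked test is some $Z_j(c,u,\dots)$, and $M(c,u)\notin R_t$ by C6.

We have $M(c,u)\in D$. For $j=4$, it belongs to the support. For $j<4$, the support contains $T_{j+1}(c,u)$, and the induction hypothesis applies. Therefore $M(c,u)$ is the partner of $t$, and $u=w$. This proves the claim.

Let $W=\{w:T_1(c,w)\in D\}$. The owner $c$ has a certificate, and hence a task of phase at most 4. Following the supports and applying the claim gives three facts:

- $W$ contains an initial step;
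- every step of $W$ is followed by a step of $W$;
- every assertion made by a step of $W$ with owner $c$ agrees with $\mu$.

Put $a_0=0$. Define $a_{i+1}=\mu(\mathit{succ},a_i)$ as long as this value exists, differs from $0$, and satisfies $\mu(\mathit{pred},a_{i+1})=a_i$. The $a_i$ are distinct: applying the predecessor map to a repetition would eventually give $a_l=0$ with $l>0$. The sequence does not depend on $c$.

Start from an initial step of $W$ and repeatedly pass to a following step in $W$. By induction, up to the first halting step, this describes a run in which the counter value $i$ is represented by $a_i$. No configuration repeats, so a halting step is reached within $|W|\le n$ steps. If the output is $v$, that step gives $\mu(\mathit{own},a_v)=c$. Distinct critical owners therefore yield distinct outputs. ∎

**Lemma 9.** $\tau(D)\le(n+2)^{O(1)}\,2^{k(n)}$.

**Proof.** Inspection of C1–C7 shows that every repair $R$ has the following properties.

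- Among the tasks and markers of all owners $c$ with $P(c)\notin R$, it omits at most one in total. It omits none if it contains no test.
- It omits at most two markers.
- Apart from the entries with the key of its guard, if it has one, it omits at most one entry.

**Step 1: reduction to small traces.** Let $Y$ be a minimal transversal. Considering a witness shows that $Y$ has at most three markers.

It also has at most four entries. If it had five, a witness of one would omit the other four, so three of them would share a key. A witness of one of these three has no guard with that key, and so cannot omit the other two.

Let $S_0$ consist of the $P$-facts, $Q$-facts and tests. There are two cases.

*Case I: $Y$ has at most two tasks of each owner.* Every repair omits at most three of the tasks in $Y$, so there are at most four. Put $Y_0=Y\setminus S_0$ and $S=S_0$.

*Case II: $Y$ has three tasks of an owner $c^*$.* Every witness omits two of them and therefore contains $P(c^*)$. So $Y$ has at most two tasks of other owners. Let $Y_0$ consist of these tasks, two tasks of $c^*$ in $Y$, and the markers and entries in $Y$. Let $S$ consist of $S_0$ and the tasks of $c^*$.

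In both cases $|Y_0|\le11$, so there are polynomially many choices of $(Y_0,S)$. Fix one. By Lemma 1(c), it suffices to bound the number of minimal transversals of the traces on $S$ of the repairs avoiding $Y_0$.

The *lead* of a trace is its $P$-fact in Case I and its task in Case II. A trace has at most one lead, one $Q$-fact and one test. In Case II it also contains $P(c^*)$. In Case I, call the lead $P(c)$ *exceptional* if $c$ owns a fact of $Y_0$. All other leads, in either case, are *ordinary*.

Group the traces by which of the three kinds of facts are present, and give each exceptional lead its own groups. There are boundedly many groups.

Assign all guards a dummy owner different from every constant. Call a family *simple* if it is a bounded union of families of the following form: a product of at most four disjoint sets, restricted by some conditions saying that two coordinates have different owners.

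Simple families have polynomially many minimal transversals. Indeed, let $X$ be a maximal set containing no tuple of one restricted product. Its intersection with each factor is determined by the owners occurring in that intersection. If at least four owners occur, the intersection is the whole factor, since one of the four satisfies all conditions against the other coordinates. Now apply Lemma 1(a).

**Step 2: traces with a test $z$.** The test $z$ blocks all other tests. Hence the $Q$-fact can be any $Q$-fact whose owner differs from that of $z$, and it is absent exactly when there is none. It therefore suffices to show that the group is simple after deleting the $Q$-facts. This is clear if the lead is absent or exceptional.

For an ordinary lead, define $\beta(z)\subseteq Y_0$ as follows.

- For a guard, it consists of the entries in $Y_0$ with the guard's key.
- In Case II, for a certificate of $c^*$, it consists of its partner, if that exists and lies in $Y_0$.
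- For any other certificate, it consists of a support fact in $Y_0$, provided the other support fact lies in $D\setminus Y_0$.

If these conditions select nothing, $\beta(z)$ is empty.

A lead and a test occur together exactly when they extend, together with $P(c^*)$ in Case II, to a consistent subset of $D$ that blocks $Y_0$. Reading off C2–C7 gives the following conditions.

In Case I, $P(c)$ and $z$ occur together if and only if one of the following holds:

- $\beta(z)=Y_0$;
- $Y_0\setminus\beta(z)$ is a single entry, it is the partner of a query of $c$ in $D$, and $z$ is not owned by $c$.

In Case II, a task $t\notin Y_0$ of $c^*$ and $z$ occur together if and only if both of the following hold:

- $z$ is not a certificate of $c^*$ whose phase differs from that of $t$;
- every fact of $Y_0$ is a task of $c^*$, is the partner of $t$, or lies in $\beta(z)$.

Since $|Y_0|$ and the number of phases are bounded, both descriptions give simple families.

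**Step 3: traces without a test.** A group in which at most one coordinate varies is a product. So consider the group with an ordinary lead and a $Q$-fact $q$. Let $c$ be the owner of the lead.

The repair contains all tasks and markers of the other owners. It blocks a certificate of $c'\ne c$ exactly when $q=Q(c')$ or the support of the certificate lies in $D$.

Suppose some certificate lacks a support fact in $D$, and that its owner $c_0$ differs from $c^*$ in Case II. Then every trace in the group contains $P(c_0)$ or $Q(c_0)$, and the group is simple.

Otherwise, any $q\ne Q(c)$ can be replaced by any other $Q$-fact. The leads that occur with such a $q$ therefore contribute a product. Each remaining lead occurs only with $Q(c)$. The remaining traces form a product in Case II, and also when $D$ has just one $Q$-fact.

We are left with Case I, with all supports present and at least two $Q$-facts. The remaining traces are disjoint pairs $\{P(c),Q(c)\}$. We show that each such $c$ is critical.

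Let $R$ be a repair avoiding $Y_0$ with this trace, and take a $Q$-fact $q'\ne Q(c)$. Replacing $Q(c)$ by $q'$ gives a consistent set that is not a repair. So some certificate of $c$ becomes unblocked. In particular, $c$ owns a certificate, and by C7, $R$ contains no query of $c$.

It follows that $R$ omits no entry, and no task or marker of another owner. Since the lead is ordinary, $Y_0=\emptyset$. Every guard has an entry, because $R$ blocks it. Finally, if $R_t$ blocked all tests for some task $t$ of $c$, then $R_t\cup\{q'\}$ would extend to a repair with trace $\{P(c),q'\}$. No such trace exists, so $c$ is critical.

By Lemma 8, there are at most $k(n)$ such pairs, and they have at most $2^{k(n)}$ minimal transversals. All other traces form a simple family. Lemma 1(a) completes the proof. ∎

### 4.3 Growth rates and undecidability

**Theorem 3.** Let $g$ be a nondecreasing function from positive to nonnegative integers. Suppose that $g(n)\le n$ and that $g(n)$ is computable from the binary representation of $n$ in space $O(\log n)$. Then there are a finite set $F$ of equality denial constraints with at most three atoms each, and a constant $d$, such that for all $n\ge2$,
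$$s_F(n)\le n^d\,2^{g(n)}\qquad\text{and}\qquad s_F(n^d)\ge2^{g(n)}.$$
The set $F$ can be computed from a Turing machine that computes $g$ within this space bound.

**Proof.** Build a counter machine that chooses $m\ge1$ by performing $m$ increments, computes $g(m)$, and outputs a nondeterministically chosen $v$ with $1\le v\le g(m)$.

We use the standard simulation of a tape by counters [12]. The two halves of the tape are stored as numbers of magnitude $m^{O(1)}$. Each move costs $m^{O(1)}$ transitions, and there are $m^{O(1)}$ moves. A computation that chooses $m$ thus has length between $m$ and $(m+1)^{O(1)}$.

As $g$ is nondecreasing, $k(n)\le g(n)$, and Lemma 9 gives the upper bound. Choosing $m=n$ gives $g(n)$ computations with distinct outputs and polynomial length, so Lemma 7 gives the lower bound. That bound is trivial when $g(n)=0$. ∎

For example, the sizes $n^{\Theta(\log^* n)}$ and $2^{\Theta(\log^j n)}$, for every integer $j\ge2$, all occur.

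**Corollary 1.** Given a finite set $F$ of equality denial constraints with at most three atoms each, deciding whether $s_F$ is polynomially bounded is $\Sigma^0_2$-complete. In particular, neither this property nor its complement is recursively enumerable.

**Proof.** The value $s_F(n)$ is computable, because there are finitely many databases with at most $n$ facts up to renaming the constants not in $F$. The property states that $\exists d\,\forall n\ s_F(n)\le(n+2)^d$, so it lies in $\Sigma^0_2$.

For hardness, we reduce from the problem of whether a given Turing machine enumerates a finite set, which is $\Sigma_2^0$-complete [18]. Let $a(n)$ be the number of distinct elements enumerated in the first $\lfloor\log n\rfloor$ steps, and put
$$g(n)=\min\{n,\ a(n)\lfloor\log n\rfloor\}.$$
This function satisfies the hypotheses of Theorem 3, so we can compute a corresponding $F$. If the enumerated set is finite, then $g(n)=O(\log n)$ and $s_F$ is polynomially bounded. Otherwise $g(n)/\log n\to\infty$, and $s_F(n^d)\ge2^{g(n)}$ rules out a polynomial bound. ∎

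## 5 Conclusions

For subset repairs and equality denial constraints, the boundary of effective classification lies between two and three atoms. With two atoms, four patterns account for every superpolynomial canonical database, and the smallest superpolynomial growth is $2^{\Theta(\sqrt n)}$. With three atoms, there is no such gap and no decision procedure. The negative results carry over to every larger constraint language, including the full class of denial constraints in [16].

Three questions remain open. The first is whether Theorem 2 has an analogue for two-atom constraints with order comparisons; our proof relies on invariance under arbitrary renamings of constants. The second is where the boundary lies for cardinality-based repairs. The third is whether undecidability persists for other representations, such as non-clausal positive formulas or world-set decompositions.

## References

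1. V. E. Alekseev. An upper bound for the number of maximal independent sets in a graph. *Discrete Math. Appl.* 17(4), 2007.
2. M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.
3. E. Balas, C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks* 19(2), 1989.
4. C. Berkholz, S. Mengel, H. Wilhelm. A characterization of efficiently compilable constraint languages. arXiv:2311.10040.
5. M. Bojańczyk, B. Klin, S. Lasota. Automata theory in nominal sets. *Log. Methods Comput. Sci.* 10(3), 2014.
6. E. Boros, V. Gurvich, M. Milanič, Y. Uno. Conformal hypergraphs: duality and implications for the upper clique transversal problem. arXiv:2309.00098.
7. A. K. Chandra, M. Y. Vardi. The implication problem for functional and inclusion dependencies is undecidable. *SIAM J. Comput.* 14(3), 1985.
8. J. Chomicki, J. Marcinkowski. Minimal-change integrity maintenance using tuple deletions. *Inf. Comput.* 197, 2005.
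9. J. Edmonds, D. R. Fulkerson. Bottleneck extrema. *J. Combin. Theory* 8, 1970.
10. P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
11. G. Fabiański, M. Pilipczuk, S. Siebertz, S. Toruńczyk. Progressive algorithms for domination and independence. *STACS*, 2019. arXiv:1811.06799.
12. P. C. Fischer, A. R. Meyer, A. L. Rosenberg. Counter machines and counter languages. *Math. Systems Theory* 2, 1968.
13. E. Livshits, B. Kimelfeld, S. Roy. Computing optimal repairs for functional dependencies. *ACM Trans. Database Syst.* 45(1), 2020.
14. E. Livshits, B. Kimelfeld, J. Wijsen. Counting subset repairs with functional dependencies. *J. Comput. Syst. Sci.* 117, 2021.
15. J. C. Mitchell. The implication problem for functional and inclusion dependencies. *Inf. Control* 56(3), 1983.
16. C. Molinaro, J. Chomicki, J. Marcinkowski. Disjunctive databases for representing repairs. arXiv:0811.2117, 2008.
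17. F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* 30, 1930.
18. R. I. Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.
19. N. Yolov. Blocker size via matching minors. *Discrete Math.* 341, 2018. Numbering as in arXiv:1606.06263.
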